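\documentclass[a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Fb}{\bar{F}}
\newcommand{\xn}{x_{next}}

\begin{document}

\title{Probability-Matching Predictors that Remain Safe\\ beyond the Generalised Pareto Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A location- and scale-invariant predictor is shown to exist which extrapolates beyond the sample maximum to any return level $T$ with a nonparametric guarantee. It is exceeded with probability at most $1/T$ under every distribution whose local tail parameter does not increase with the threshold. Within this infinite-dimensional class, the probability equals $1/T$ precisely for the Generalised Pareto Distributions (GPDs), whatever their tail parameter. The result holds for every sample size $N\ge3$, and the predictions are non-decreasing in $T$. No such result is possible for $N=2$, or for tails whose local parameter increases.

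The proof combines an identity for the Mills ratio with convex integration, and the predictor it gives is only known to be measurable. A second predictor, also exact for every GPD and safe throughout the class, is given in closed form for return levels up to about $N^2/12$.
\end{abstract}

\section{Introduction}

A prediction $x_T$ of the ``1 in $T$'' event, made from $N$ independent observations, is said to {\it match probability} if the next observation $\xn$ exceeds it with probability $1/T$. The probability is taken over the data and $\xn$ together. For $T=N+1$ the sample maximum does this under every continuous distribution. For larger $T$ something must be assumed about the tail, and the customary assumption is the Generalised Pareto Distribution (GPD)
\[
F(x)=1-\left(1+\xi\,\frac{x-\mu}{\sigma}\right)^{-1/\xi}.
\]
There are then two difficulties: the tail parameter $\xi$ is unknown, and the data are seldom exactly GPD. This paper asks whether one predictor can meet both, by matching probability at every GPD whilst erring only on the safe side throughout a nonparametric class.

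When $\xi$ is known, matching follows from a location-scale pivot \citep{lawless}. The problem of matching at all $\xi$ was posed by \citet{mcrobie13}, which is the starting point here. His predictor is designed to match in the two limits $\xi\to\pm\infty$, for any $N\ge3$. Simulations showed it to be close at intermediate $\xi$ and for several other distributions, though poor for some Weibull and beta distributions. Further approximate solutions were given by \citet{mcrobie14a,mcrobie14b}, and \citet{jewson} reduce the mismatch in extreme value models by a choice of prior. \citet{pasche} obtain safe predictions provided that a confidence interval for an extreme quantile has its nominal coverage. \citet{park} tabulate a bound which is checked numerically for GPDs with $|\xi|\le0.47$. Away from the GPD their guarantee carries a factor that depends on the unknown distribution.

An older line of work replaces the parametric model by a shape constraint. \citet{hanson} and \citet{barlow} showed that tolerance limits calibrated at the exponential distribution can be safe for all distributions with increasing hazard rate. There the least favourable distribution has a known shape, and heavy tails are excluded. \citet{lam} obtain worst-case tail bounds from convexity of the density, but these are not designed to match probability.

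The constraint used here is one order higher than a monotone hazard rate. Let $m=(1-F)/f$ be the Mills ratio, the reciprocal of the hazard rate. For a GPD, $m$ is linear with slope $\xi$. In general $m'(x)$ is the {\it local tail parameter} at threshold $x$, as in the penultimate approximation of \citet{smith}. We assume only that it does not increase, so that $m$ is concave. No bound is placed on its size or sign.

Theorem~\ref{main} gives a predictor which is safe for this whole class and for which every GPD is least favourable at once. The difficulty is to have both properties together: exactness leaves no margin at the GPDs, and yet no admissible departure from any of them may raise the exceedance probability. Theorem~\ref{closed} achieves this in closed form for a limited range of $T$, and Proposition~\ref{limits} shows that three natural strengthenings are false.

Two ideas in the proof are borrowed. The use of differential operators to generate statistics of mean zero goes back to the work of \citet{wijsman} on similar tests. The removal of randomisation by repeated fast oscillations is convex integration, in the form used by \citet{delellis}. It takes the place of the theorem of \citet{dww}, which covers only finitely many distributions. The longer derivations are in the Appendices.

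\section{A Sampling Identity for the Normalised Data}

Write $\Fb=1-F$. Let $\cF$ be the class of distributions supported on an interval, bounded or not, on whose interior the density $f$ is positive and continuous and $m=\Fb/f$ is concave. A member of $\cF$ is a GPD exactly when $m$ is affine. Let $\cF_0$ consist of the members with lower end point $0$. If $F\in\cF$, the distribution of the excess over any interior threshold lies in $\cF_0$, because its Mills ratio is a translate of $m$.

The problem will reduce to an ordered sample $0<a<b<c$ of size three from some $F\in\cF_0$. This has density $6f(a)f(b)f(c)$, and $E_F$ denotes expectation with respect to it. We normalise by
\begin{equation}
y=\log\frac{b-a}{a},\qquad z=\log\frac{c-b}{b-a}.
\end{equation}
The pair $(y,z)$ has a density on $\R^2$. With $\ell(z)=\log(1+e^z)$ and $\Lambda(z)=\ell'(z)=e^z/(1+e^z)$, two further ratios are
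\begin{equation}
q=\log\frac{c-a}{a}=y+\ell(z),\qquad v=\log\frac{c-b}{b}=z-\ell(-y).
\end{equation}

Given a weight $W(y,z)$, we integrate it along the three curves traced out by lowering one of $a$, $b$, $c$:
\begin{equation}\label{lines}
\begin{split}
I_a&=\int_y^\infty W\big(y',v+\ell(-y')\big)\,\Lambda(-y')\,dy',\\
I_b&=\int_z^\infty W\big(q-\ell(z'),z'\big)\,dz',\qquad
I_c=\int_{-\infty}^z W(y,z')\,dz'.
\end{split}
\end{equation}
Let $J_a(v)$, $J_b(q)$ and $J_c(y)$ be the same integrals taken over the whole real line. Each is a function of one variable. Define the statistic
\begin{equation}\label{chi}
\chi[W]=I_c-I_b+I_a+J_a(q)+J_a(y)-J_b(y).
\end{equation}
Its mean is governed by
\begin{equation}
D=\frac{m(b)-m(a)}{b-a}-\frac{m(c)-m(b)}{c-b}\ \ge\ 0,
\end{equation}
which is the fall in the average local tail parameter from one spacing to the next. Appendix 1 proves the following.

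\begin{lemma}\label{identity}
Suppose that the functions $J_a,J_b,J_c$ formed from $|W|$ are bounded. Then $E_F\,\chi[W]=-E_F(WD)$ for every $F\in\cF_0$.
\end{lemma}

Thus $\chi[W]$ has mean zero under every GPD in $\cF_0$. If $W\ge0$, its mean is at most zero throughout $\cF_0$. All weights used below satisfy the hypothesis of the lemma.

\section{The Problem and the Main Result}

Let $X_1<\dots<X_N$ be the ordered data and let $T>N+1$. We consider predictors
\begin{equation}\label{pred}
x_T=X_N+(X_N-X_{N-1})\,\exp h\!\left(p,\ \log\frac{X_N-X_{N-1}}{X_{N-1}-X_{N-2}}\right),
\qquad p=\frac{N+1}{T}.
\end{equation}
For real-valued $h$ these are finite, lie strictly above the sample maximum, and move with any change of location and scale.

\begin{theorem}\label{main}
There is a Borel function $h:(0,1)\times\R\to\R$, non-increasing in its first argument, such that for every $N\ge3$, every $T>N+1$ and every $F\in\cF$ the predictor (\ref{pred}) satisfies
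\[
P_F(\xn>x_T)\le\frac1T,
\]
with equality if and only if $F$ is a GPD.
\end{theorem}

To reduce the problem, pool $\xn$ with the data. Let $o$ be the fourth largest of the $N+1$ values, and let $a<b<c$ be the excesses over it. The prediction is exceeded exactly when $\xn$ is the largest value and $z>h(p,y)$. Ranks are independent of order statistics, so
\begin{equation}\label{reduce}
P_F(\xn>x_T)=\frac{1}{N+1}\,P\big(z>h(p,y)\big).
\end{equation}
Given $o$, the triple $(a,b,c)$ is an ordered sample from the excess distribution. If $F$ is a GPD then so is every excess distribution. If it is not, then $m$ fails to be affine above $o$ for all $o$ low enough in the support, an event of positive probability. It therefore suffices to arrange that
\begin{equation}\label{target}
P_F\big(z>h(p,y)\big)\le p\qquad\text{for all }F\in\cF_0,\ 0<p<1,
\end{equation}
with equality exactly for the GPDs.

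It is convenient to allow randomisation for a while. Let $\psi(p,y,z)$ be the probability that a randomised $h(p,y)$ lies below $z$. The condition becomes $E_F\psi\le p$, which is linear, and it has the trivial solution $\psi=p$. This predicts $X_N$ with probability $p$ and $+\infty$ otherwise. It has three faults: it puts mass at $z=+\infty$, it puts mass at $z=-\infty$, and it is randomised. Each of the next three sections supplies a correction $\chi[W]$ for one of them.

We call a function $\chi(y,z)$ {\it regular} if it is bounded and smooth, and converges as $z\to\pm\infty$, locally uniformly in $y$, to smooth functions $\chi_\pm(y)$. Sums and products of regular functions are regular.

\section{The Heavy-Tailed End $z\to\infty$}

As $\xi\to\infty$ the normalised data move to $z=+\infty$. Bringing predictions in from this end creates terms which decrease in $z$, and a fixed increasing function is needed to absorb them. Put
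\begin{equation}
\zeta=y+\tfrac14\ell(z),\qquad W_0=\Lambda(z)\,(1+\zeta^2)^{-3/4},\qquad \chi_0=\chi[W_0].
\end{equation}

\begin{lemma}\label{reserve}
The function $\chi_0$ is regular and $\partial_z\chi_0>0$. There is a constant $c_0>0$ such that $\partial_z\chi_0\ge c_0\Lambda(z)\,q^{-3/2}$ wherever $q\ge1$.
\end{lemma}

The same function measures the departure of $F\in\cF_0$ from the GPD family, through
\begin{equation}
S(F)=-E_F\chi_0=E_F(W_0D).
\end{equation}
This is finite and non-negative. Since $W_0>0$ and $D$ is continuous, it vanishes exactly when $F$ is a GPD.

Fix a smooth function $G$ with $G=0$ on $(-\infty,1]$, $G=1$ on $[2,\infty)$ and $0\le G'\le2$.

\begin{lemma}\label{heavy}
Let $g\in C_c^\infty(\R)$ and $W=g(y)\,G'(z/L)/L$. For large $L$ the function $\chi[W]$ is regular, and
\[
\chi[W]=g(y)\,G(z/L)+\rho,\qquad |\rho|\le C/L,\qquad |\partial_z\rho|\le CL^{-1/2}\,\partial_z\chi_0,
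\]
where $C$ does not depend on $L$, $y$ or $z$.
\end{lemma}

Both lemmas are proved in Appendix 2.

\section{The Bounded-Tail End $z\to-\infty$}

As $\xi\to-\infty$ the normalised data move to $z=-\infty$. At this end the correction can be made monotone on its own, as Appendix 2 also shows.

\begin{lemma}\label{bounded}
Let $g\in C_c^\infty(\R)$, $L\ge1$ and $W=\Lambda(z)^{1/L}g(\zeta)/(2L)$. Then $\chi[W]$ is regular, and
\[
\chi[W]=-g(y)\big(1-e^{\min(z,0)/L}\big)+\rho,\qquad |\rho|\le C/L,
\]
where $C$ depends only on $g$. If $g\ge0$ then $\partial_z\chi[W]\ge W/3$.
\end{lemma}

\section{Corrections at intermediate values of $z$}

Randomisation is removed by raising and lowering $\psi$ on alternate thin strips of $y$. The weight now changes sign, so Lemma~\ref{identity} no longer gives safety directly. However, concavity of $m$ bounds the error by an arbitrarily small multiple of $S(F)$, uniformly over the whole class.

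\begin{lemma}\label{osc}
Let $H\in C_c^\infty(\R^2)$ and $\omega\ge1$. There is a smooth function $\chi=H\cos\omega y+\rho$, depending linearly on $H$ and vanishing outside the support of $H$, such that
\[
|\rho|+|\partial_z\rho|\le C/\omega\qquad\text{and}\qquad |E_F\chi|\le C\,S(F)/\omega\quad\text{for all }F\in\cF_0,
\]
where $C$ depends only on $H$.
\end{lemma}

The proof is in Appendix 3.

\section{Predictions across the whole class}

\subsection{All return levels}

Call $\psi(p,y,z)$, $0\le p\le1$, a {\it scheme} if it is a polynomial in $p$ with regular coefficients, equals $0$ at $p=0$ and $1$ at $p=1$, and satisfies
\begin{equation}\label{scheme}
\partial_p\psi\ge\delta,\qquad \partial_z\psi\ge\delta\,p(1-p)\,\partial_z\chi_0
\end{equation}
for some $\delta>0$. Then $\delta p\le\psi\le1-\delta(1-p)$. Let $\gamma$ be the probability measure under which $p,y,z$ are independent, with $p$ uniform and $y,z$ standard normal. Norms and inner products of schemes are those of $L^2(\gamma)$. Appendix 4 combines the three corrections into one step.

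\begin{lemma}\label{step}
Let $\psi$ be a scheme, $V=\psi(1-\psi)$ and $R>0$. There are schemes $\psi+d_j$ and numbers $\eta_j\to0$ such that
\begin{enumerate}
\item[(a)] $E_Fd_j\le\eta_j\,p(1-p)S(F)$ for all $p$ and all $F\in\cF_0$, and $E_Fd_j=0$ for GPDs;
\item[(b)] $d_j\to0$ weakly, and $\|d_j\|\ge10^{-4}\|V1_{|y|\le R}\|$;
\item[(c)] $(d_j)_+\ge V_+/8$ and $(d_j)_-\le-V_-/8$ for $|y|\le R$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
For small $\delta_0>0$ the function $\psi_0=p+\delta_0\,p(1-p)\chi_0$ is a scheme. Suppose that $\psi_0,\dots,\psi_n$ have been chosen. Put $e_n^\pm=1_{\pm z>Z_n}/\gamma(z>Z_n)$, with $Z_n$ so large that
\[
\Big|\langle\psi_n,e_n^\pm\rangle-\int(\psi_n)_\pm\,d\gamma\Big|\le2^{-n}.
\]
Apply Lemma~\ref{step} to $\psi_n$ with $R=n+1$. Take $\psi_{n+1}=\psi_n+d_j$, with $j$ so large that $\eta_j\le\delta_02^{-n-2}$ and
\begin{equation}\label{orth}
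|\langle d_j,\psi_i\rangle|\le2^{-n},\qquad|\langle d_j,e_i^\pm\rangle|\le2^{-n}\qquad(0\le i\le n).
\end{equation}
By (a), for all $n$, all $p$ and all $F\in\cF_0$,
\begin{equation}\label{safe}
E_F\psi_n\le p-\tfrac12\delta_0\,p(1-p)S(F),\qquad\text{and }E_F\psi_n=p\text{ for GPDs}.
\end{equation}

{\it The limit is not randomised.} For $n>i$,
\[
\|\psi_n-\psi_i\|^2=\|\psi_n\|^2-\|\psi_i\|^2-2\langle\psi_n-\psi_i,\psi_i\rangle,
\]
and by (\ref{orth}) the last term has modulus at most $2^{2-i}$. Hence $\|\psi_n\|^2\ge\|\psi_i\|^2-2^{2-i}$, so the bounded sequence $\|\psi_n\|$ converges. The identity then shows that $\psi_n$ is Cauchy. Choose a subsequence converging almost everywhere, and let $\psi_\infty$ be its pointwise upper limit. This is Borel and non-decreasing in $p$ and in $z$. Since $\|\psi_{n+1}-\psi_n\|\to0$, (b) gives $\psi_\infty(1-\psi_\infty)=0$ almost everywhere. Thus $\psi_\infty=1_{z>h(p,y)}$ almost everywhere, where
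\[
h(p,y)=\inf\{z:\psi_\infty(p,y,z)>\tfrac12\}\in[-\infty,\infty]
\]
is Borel and non-increasing in $p$.

{\it The limit is finite.} Fix $y$ and $0<p<1$. By (c), the numbers $u_n=(\psi_n)_+(p,y)\in(0,1)$ satisfy $u_{n+1}\ge u_n+u_n(1-u_n)/8$ for large $n$, so they tend to $1$. Likewise $(\psi_n)_-\to0$. By (\ref{orth}) and dominated convergence,
\[
\gamma(h<\infty)\ \ge\ \langle\psi_\infty,e_i^+\rangle\ \ge\ \int(\psi_i)_+\,d\gamma-3\cdot2^{-i}\ \longrightarrow\ 1,
\]
and similarly $\gamma(h=-\infty)\le\langle\psi_\infty,e_i^-\rangle\to0$. So for almost every $y$ the value $h(p,y)$ is finite for almost every $p$, and hence for all $p\in(0,1)$ by monotonicity. On the remaining null set of $y$ we reset $h=0$.

{\it The limit has the required probabilities.} For almost every $p$, the subsequence converges to $1_{z>h(p,y)}$ for almost all $(y,z)$. For such $p$, dominated convergence gives (\ref{safe}) with $P_F(z>h(p,y))$ in place of $E_F\psi_n$. This probability is monotone in $p$, and the right-hand sides in (\ref{safe}) are continuous, so the same holds for every $p$. As $S(F)>0$ unless $F$ is a GPD, we have (\ref{target}) together with its equality case.
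\end{proof}

\subsection{A predictor in closed form}

For moderate $T$ there is a much simpler construction. It uses the rank argument familiar from conformal prediction \citep{vovk}, applied to blocks of unequal size.

Fix $3\le k\le\nu$. The {\it top ratio} of a sample with descending values $Y_1>Y_2>\cdots$ is $(Y_1-Y_2)/(Y_2-Y_k)$. Split the data, in order of arrival, into $M$ blocks of size $\nu$ and a last block of size $n=N-M\nu\ge\nu-1$. Let $R_{(j)}$ be the $j$-th largest top ratio of the first $M$ blocks. Let $Y_1>Y_2>\cdots$ now denote the values in the last block.

\begin{theorem}\label{closed}
For $1\le j\le M$ put
\[
x_T=Y_1+R_{(j)}\,(Y_1-Y_{k-1}),\qquad T=\frac{(M+1)(n+1)}{j}.
\]
Then $P_F(\xn>x_T)\le1/T$ for every $F\in\cF$, with equality for every GPD.
\end{theorem}

\begin{proof}
Add $\xn$ to the last block, and let $R_0$ be the top ratio of the enlarged block. As in (\ref{reduce}), the exceedance probability is $P(R_0>R_{(j)})/(n+1)$.

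Write each observation as $Q(E)$, where $E$ is standard exponential and $Q(u)=F^{-1}(1-e^{-u})$. Then $Q'=m(Q)$, and $(\log Q')'=m'(Q)$ almost everywhere, so $\log Q'$ is concave. In any block let $u$ be the $k$-th largest of the $E$'s, and let $u+s_1>u+s_2$ be the two largest. The pair $(s_1,s_2)$ is independent of $u$, and its law does not depend on the block size \citep{renyi}. The top ratio is
\[
\int_{s_2}^{s_1}\frac{Q'(u+s)}{Q'(u+s_2)}\,ds\ \Big/\ \int_0^{s_2}\frac{Q'(u+s)}{Q'(u+s_2)}\,ds .
\]
By concavity of $\log Q'$, the numerator is non-increasing in $u$ and the denominator is non-decreasing. For a GPD neither depends on $u$. Now $u$ increases stochastically with the block size. So $R_0$ is stochastically no larger than each of the other $M$ ratios, and for a GPD it has the same law. The $M+1$ ratios are independent with continuous laws. Hence $P(R_0>R_{(j)})\le j/(M+1)$, with equality for a GPD.
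\end{proof}

With $k=\nu=3$, $j=1$ and $M$ near $N/6$, this reaches $T\approx N^2/12$. For example, $N=346$ and $M=49$ give exactly $T=10{,}000$. Unlike (\ref{pred}), this predictor depends on the order of the data and can fall below the sample maximum.

\section{Application to particular distributions}

Table~\ref{members} lists some members of $\cF$. In each case concavity can be read from the formula for $m$. The gamma and beta integrands are concave in $x$, and in the last row $1/f$ is convex.

\begin{table}[ht]
\centering
\caption{Some distributions covered by Theorems~\ref{main} and~\ref{closed}, at any location and scale. In the last row $\Fb$ and $f$ refer to the untruncated GPD.}\label{members}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|}
\hline
Distribution & Mills ratio $m(x)$\\ \hline\hline
Weibull, shape $\alpha\le1$ & $x^{1-\alpha}/\alpha$\\
Burr, $\Fb=(1+x^\alpha)^{-\beta}$, $\alpha\le1$ & $(x+x^{1-\alpha})/(\alpha\beta)$\\
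Gamma, shape $\alpha\le1$ & $\int_0^\infty\big(\frac{x}{x+s}\big)^{1-\alpha}e^{-s}\,ds$\\
Beta$(\alpha,\beta)$, $\alpha\le1$ & $\int_0^1(1-x)\big(\frac{x}{s+(1-s)x}\big)^{1-\alpha}(1-s)^{\beta-1}ds$\\
Tempered Pareto, $\Fb\propto x^{-\alpha}e^{-\beta x}$ & $x/(\alpha+\beta x)$\\
GPD, $\xi\ge-1$, truncated at $r$ & $1+\xi x-\Fb(r)/f(x)$\\ \hline
\end{tabular}
\end{table}

Equation (\ref{reduce}) also gives information outside $\cF$. Suppose that $m$ is concave only above some threshold $x_0$, as for the lognormal. Conditioning on $o$ shows that the predictor of Theorem~\ref{main} satisfies
\[
P_F(\xn>x_T)\le\frac1T+\frac{P\{\mathrm{Binomial}(N+1,\Fb(x_0))\le3\}}{N+1},
\]
and the last term is exponentially small in $N$.

The normal and Cauchy distributions are not in $\cF$, but they satisfy the von Mises condition that $m'$ has a finite limit $\xi$ at the upper end point. Under that condition $Q'(u+s)/Q'(u)\to e^{\xi s}$ as $u\to\infty$, locally uniformly in $s$. The density of the rescaled excess therefore converges to a GPD density, and Scheff\'e's lemma gives convergence in total variation. By (\ref{reduce}), the same predictor has $T\,P_F(\xn>x_T)\to1$ as $N\to\infty$ with $T/(N+1)$ fixed.

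Finally, there are limits to what any predictor can do.

\begin{proposition}\label{limits}
(a) For $N=2$ and $T>3$, no finite location- and scale-invariant predictor has $P_F(\xn>x_T)\le1/T$ for all GPDs.

(b) For $T>N+1$, no finite predictor $x_T\ge X_N$ has $P_F(\xn>x_T)=1/T$ for all $F\in\cF$.

(c) For $T\ge e(N+1)$, no finite predictor has $P_F(\xn>x_T)\le1/T$ for all $F$ with convex Mills ratio.
\end{proposition}

\begin{proof}
(a) Invariance gives $x_T\le X_2+C(X_2-X_1)$ for a constant $C\ge0$. The top ratio of three GPD observations tends to infinity in probability as $\xi\to\infty$. The exceedance probability therefore has lower limit at least $1/3$.

(b) Let $P$, $F$ and $f$ refer to the standard exponential. Its truncation at any $r>0$ lies in $\cF$. Since $x_T\ge X_N$, matching at that truncation means
\[
\int_0^rP(x_T<x)f(x)\,dx=F(r)^{N+1}/T.
\]
Hence $P(x_T<r)=(N+1)F(r)^N/T$ for almost all $r$. Letting $r\to\infty$ gives $T=N+1$.

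(c) Take $m(x)=1+\xi\max(x-x_0,0)$ on $x>0$, with $x_0=\log(N+1)$. The density below $x_0$ does not depend on $\xi$. For each $x\ge x_0$, $\Fb(x)\to1/(N+1)$ as $\xi\to\infty$. Samples lying wholly below $x_0$ thus give the exceedance probability a lower limit of at least
\[
\frac1{N+1}\Big(\frac N{N+1}\Big)^N>\frac1{e(N+1)}.\qedhere
\]
\end{proof}

\section{Summary}

Exact probability matching over the whole GPD family is compatible with a finite-sample nonparametric guarantee. Three order statistics suffice at every return level, and the only assumption is that the local tail parameter does not increase.

The guarantee is an average over samples, and nothing is claimed about how close an individual prediction is to the true quantile. In particular, the function $h$ of Theorem~\ref{main} is a limit of ever faster oscillations and is not proposed for use in design. The predictor of Theorem~\ref{closed} is easily computed, but covers only a finite set of return levels. Whether a continuous $h$ exists, and how small the predictions can be made, are left open.

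\section*{Appendix 1: The sampling identity}

We prove Lemma~\ref{identity}. Regard $W$ as a function of $(a,b,c)$, homogeneous of degree zero, and put $\phi=W/\{(b-a)(c-b)\}$. Changing variables in (\ref{lines}) gives
\begin{equation}\label{raw}
\begin{split}
I_a&=(c-b)\int_0^a\phi(a',b,c)\,da',\qquad I_b=(c-a)\int_a^b\phi(a,b',c)\,db',\\
I_c&=(b-a)\int_b^c\phi(a,b,c')\,dc'.
\end{split}
\end{equation}
Raising the upper limits to $b$, $c$ and $\infty$ respectively gives $J_a(v)$, $J_b(q)$ and $J_c(y)$. Also $WD=\phi\Delta$, where
\begin{equation}\label{Delta}
\Delta=(c-a)\,m(b)-(b-a)\,m(c)-(c-b)\,m(a).
\end{equation}
Since $mf=\Fb$ on the support,
\begin{align*}
-E_F(WD)={}&6\int(b-a)\,\phi\,f(a)f(b)\Fb(c)-6\int(c-a)\,\phi\,f(a)\Fb(b)f(c)\\
&+6\int(c-b)\,\phi\,\Fb(a)f(b)f(c),
\end{align*}
each integral being over $0<a<b<c$. In each, write the factor $\Fb$ as the integral of $f(x)$ over a new point $x$. Then sort the three points which carry a factor $f$.

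In the first integral $x>c$, and the result is $E_FI_c$. In the second, the ranges $b<x<c$ and $x>c$ give $E_FI_b$ and $E_FJ_b(y)$. In the third, the ranges $a<x<b$, $b<x<c$ and $x>c$ give $E_FI_a$, $E_FJ_a(q)$ and $E_FJ_a(y)$. The same calculation with $|W|$ shows that every integral converges absolutely. With their signs, the terms add to $E_F\chi[W]$. \qed

\section*{Appendix 2: The corrections at the two ends}

\subsection*{A monotone family}

Let $W=\Lambda(z)^\epsilon g(\zeta)$, where $0<\epsilon\le1$, $g\ge0$ is smooth, and $g$ and each of its derivatives are $O(|\zeta|^{-3/2})$. We show that $\chi[W]$ is regular and that
\begin{equation}\label{mono}
\partial_z\chi[W]\ \ge\ \tfrac13W+\Lambda(z)\,J_a'(q),\qquad J_a'\ge0 .
\end{equation}
Primes on $y$, $z$ and $\zeta$ denote values at the point of integration.

Along the curve in $I_b$ we have $\zeta'=q-\frac34\ell(z')$. Along the curve in $I_a$ we have $d\zeta'/dy'=\Theta$, where $\Theta=1-\frac14\Lambda(z')\Lambda(-y')\in[\frac34,1]$. Hence
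\begin{equation}\label{zetaform}
I_b=\frac43\int_{-\infty}^{\zeta}g(\zeta')\,\Lambda(z')^{\epsilon-1}d\zeta',\qquad
I_a=\int_\zeta^\infty g(\zeta')\,K\,d\zeta',\qquad K=\frac{\Lambda(z')^\epsilon\Lambda(-y')}{\Theta}.
\end{equation}
It follows that $J_a\le\frac43\int g$. In $J_b$ and $J_c$, the range $z'<0$ contributes at most $\sup g/\epsilon$. The range $z'>0$, where $|d\zeta'/dz'|\ge\frac18$, contributes at most $8\int g$. So all three are bounded. The decay of the derivatives of $g$ allows repeated differentiation under the integrals (\ref{lines}), so the $I$'s and $J$'s are smooth.

Now increase $z$ with $y$ fixed. Then $q$, $v$ and $\zeta$ increase at rates $\Lambda(z)$, $1$ and $\Lambda(z)/4$. In $I_b$, at fixed $\zeta'$, the value $z'$ increases with $q$, so $\Lambda(z')^{\epsilon-1}$ does not increase. Only the moving limit can increase $I_b$, and so
\[
\partial_zI_b\le\tfrac43\,g(\zeta)\Lambda(z)^{\epsilon-1}\cdot\tfrac14\Lambda(z)=\tfrac13W .
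\]
In $I_a$, at fixed $\zeta'$, we have $\partial z'/\partial v=1/\Theta$ and $\partial y'/\partial v=-\Lambda(z')/(4\Theta)$. Each of the factors $\Lambda(z')^\epsilon$, $\Lambda(-y')$ and $1/\Theta$ of $K$ therefore increases with $v$, and
\begin{equation}\label{dK}
\partial_vK\ \ge\ \tfrac14\Lambda(z')^{1+\epsilon}\Lambda(y')\Lambda(-y')>0 .
\end{equation}
Hence $J_a'\ge0$. Only the moving limit can decrease $I_a$, and $K\le\frac43\Lambda(z)^\epsilon$ there, so $\partial_zI_a\ge-\frac13W$. Since $\partial_zI_c=W$, we obtain (\ref{mono}).

As $z\to-\infty$, we have $q\to y$, $I_c\to0$ and $I_b\to J_b(y)$. Also $I_a\to0$, because $z'\le z$ along its curve. As $z\to\infty$, we have $I_c\to J_c(y)$ and $I_a\to0$, whilst (\ref{zetaform}) shows that $I_b$ and $J_a(q)$ both tend to $\frac43\int g$. The limits of $\chi[W]$ are thus the smooth functions $2(J_a-J_b)(y)$ and $(J_c+J_a-J_b)(y)$. The convergence is locally uniform by Dini's theorem, so $\chi[W]$ is regular.

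\subsection*{Proof of Lemma~\ref{reserve}}

Take $\epsilon=1$ and $g=(1+\zeta^2)^{-3/4}$. By (\ref{mono}) it remains to show that $J_a'(v)\ge c_0v^{-3/2}$ for $v\ge1$. Consider the part of the curve with $0\le y'\le1$. There $z'\ge0$, and $\zeta'$ covers a subinterval of $[0,v+2]$ of length at least $\frac34$. By (\ref{dK}), $\partial_vK$ exceeds a positive absolute constant on this part, and it is positive elsewhere. The bound follows. \qed

\subsection*{Proof of Lemma~\ref{heavy}}

Let $g$ vanish outside $[-R,R]$. We have $I_c=g(y)G(z/L)$, so $\rho$ consists of the other five terms of (\ref{chi}). Write
\[
I_b=\int_{-\infty}^yW(y',z')\,\Lambda(z')^{-1}dy',\qquad\ell(z')=q-y',
\]
and similarly for $J_b$. Each of the five terms is then an integral over part of $|y'|\le R$. Its integrand is $O(1/L)$ and vanishes unless $L\le z'\le2L$. Hence $|\rho|\le C/L$.

The derivatives of these integrands with respect to $q$ or $v$ are $O(L^{-2})$. For large $L$, the terms $I_b$ and $J_a(q)$ therefore contribute $O(\Lambda(z)L^{-2})$ to $\partial_z\rho$, and only where $L/2\le q\le3L$. The term $I_a$ contributes $O(L^{-2})$, and only where $y\le R$ and $L/2\le v\le2L$. In that region $z\ge v$, so $\Lambda(z)\ge\frac12$, and the relation $1+e^q=(1+e^y)(1+e^v)$ again gives $L/2\le q\le3L$. By Lemma~\ref{reserve},
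\[
|\partial_z\rho|\le C\Lambda(z)L^{-2}\,1_{L/2\le q\le3L}\le C'L^{-1/2}\partial_z\chi_0 .
\]
For bounded $y$, the function $\chi[W]$ does not depend on $z$ once $z$ is large. For $z<0$ it equals $(J_a-J_b)(q)+(J_a-J_b)(y)$. It is therefore regular. \qed

\subsection*{Proof of Lemma~\ref{bounded}}

For $g\ge0$, regularity and the bound on $\partial_z\chi[W]$ follow from the monotone family with $\epsilon=1/L$. A general $g$ is a difference of two such functions, so regularity holds for it too.

The bounds following (\ref{zetaform}) show that $I_a$, $J_a$, and the parts of $I_b$, $I_c$, $J_b$ with $z'>0$ are all $O(1/L)$. On the parts of $I_c$, $I_b$ and $J_b(y)$ with $z'<0$ we have $|\zeta'-y|\le\ell(z')\le e^{z'}$. Since $\Lambda(z')=e^{z'-\ell(z')}$, the integrand there is
\[
\frac{g(y)}{2L}\,e^{z'/L}+O(e^{z'}/L).
\]
Put $\lambda=e^{\min(z,0)/L}$. Up to uniform errors $O(1/L)$, we obtain $I_c=\frac12g(y)\lambda$, $I_b=\frac12g(y)(1-\lambda)$ and $J_b(y)=\frac12g(y)$. Substitution in (\ref{chi}) gives the result. \qed

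\section*{Appendix 3: The oscillating correction}

We prove Lemma~\ref{osc}. Put
\[
\theta(a,b,c)=\omega^{-2}\,\frac{a(b-a)}{b}\,H(y,z)\cos\omega y,\qquad W=(b-a)(c-b)\,\theta_{abc},
\]
where subscripts on $\theta$ denote partial derivatives. Then $W$ is homogeneous of degree zero and has compact support in $(y,z)$. By (\ref{raw}) the $J$'s vanish, and
\[
\chi=\chi[W]=(b-a)\,\theta_{ab}-(c-a)\,\theta_{ac}+(c-b)\,\theta_{bc}.
\]
Now $\partial_ay=-b/\{a(b-a)\}$, $\partial_by=1/(b-a)$ and $\partial_cy=0$. The only term in which two derivatives fall on the cosine is therefore $H\cos\omega y$. The other terms are $O(1/\omega)$, and they remain so after applying $\partial_z=(c-b)\partial_c$. This proves the bound on $\rho$.

By Lemma~\ref{identity},
\begin{equation}\label{oscmean}
E_F\chi=-6\int\theta_{abc}\,\Delta\,f(a)f(b)f(c)\,da\,db\,dc .
\end{equation}
Choose $0<\eta<\frac13$ so that $\theta$ vanishes unless $2\eta<a/b<1-\eta$ and $\eta<b/c<1-\eta$. By homogeneity, $|\theta_{bc}|\le C/(\omega b)$. Fix $b<c$ in the interior of the support of $F$. We shall integrate by parts in $a$, so we need the total variation of $\Delta f(a)$ on $A=[2\eta b,(1-\eta)b]$.

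As a function of $a\in(0,b]$, the quantity $\Delta$ in (\ref{Delta}) is convex, non-negative and zero at $a=b$. It is therefore non-increasing, and so is $U(a)=\Delta\Fb(a)$. The function $1/m$ is positive and convex, so its variation on $A$ is at most twice its supremum there. Concavity and positivity of $m$ on $(0,b]$ give $m(a)\ge\eta\,m(a')$ for all $a,a'\in[\eta b,(1-\eta)b]$. Since $\Delta f=U/m$, it follows that for every $a'\in[\eta b,2\eta b]$,
\[
\mathrm{Var}_A(\Delta f)\ \le\ 3\,U(2\eta b)\,\sup_A\frac1m\ \le\ \frac3\eta\,\frac{U(a')}{m(a')} .
\]
Averaging over $a'$ and integrating by parts, we obtain
\[
\Big|\int\theta_{abc}\,\Delta f(a)\,da\Big|\ \le\ \frac{C}{\omega b}\,\mathrm{Var}_A(\Delta f)\ \le\ \frac{3C}{\eta^2\omega b^2}\int_{\eta b}^{2\eta b}\Delta f(a)\,da .
\]
The conditions $\eta\le a/b\le2\eta$ and $\eta\le b/c\le1-\eta$ define a compact set of $(y,z)$. On it, $\Delta/b^2=(b-a)(c-b)D/b^2\le C'W_0D$. Substitution in (\ref{oscmean}) gives $|E_F\chi|\le C''S(F)/\omega$. None of the constants depends on $F$. \qed

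\section*{Appendix 4: Combining the corrections}

We prove Lemma~\ref{step}. Let $\delta$ be as in (\ref{scheme}). Then $V/\{p(1-p)\}$ is a polynomial in $p$ with regular coefficients, and it is at least $\delta^2$. Choose smooth, compactly supported $\vartheta_1,\vartheta_2:\R\to[0,1]$, with $\vartheta_2=1$ on $[-R,R]$ and $\vartheta_1=1$ within distance $1$ of the support of $\vartheta_2$. Put $\kappa=1/2000$. For each $p$ let
\begin{itemize}
\item $\chi^{1}$ be given by Lemma~\ref{heavy} with $g=\frac14\vartheta_1V_+$;
\item $\chi^{2}$ be given by Lemma~\ref{bounded} with $g=\frac14\vartheta_1V_-$;
\item $\chi^{3}$ be given by Lemma~\ref{osc} with $H=\kappa\,\vartheta_2(y)\,V\,\{1-G(|z|/L)\}$.
\end{itemize}
Set $d=\chi^1+\chi^2+\chi^3$. We take $L$ large, and then $\omega$ large depending on $L$.

The three constructions are linear, and each input is $p(1-p)$ times a polynomial in $p$. Applying the lemmas to the coefficients shows that $d$ has the same form, with regular coefficients. It also shows that all the error bounds hold with an extra factor $p(1-p)$, and that the original bounds on $|\rho|$ hold for $|\partial_p\rho|$ as well.

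{\it Monotonicity in $z$.} Since $|\partial_zV|\le\partial_z\psi$,
\[
|\partial_zH|\le\kappa\,\partial_z\psi+\kappa\,\vartheta_2V\,G'(|z|/L)/L .
\]
The last term vanishes unless $y$ is in the support of $\vartheta_2$ and $L\le|z|\le2L$. For large $L$, regularity and the lower bound on $V/\{p(1-p)\}$ give the following comparisons there, uniformly in $p$.

If $z>0$ then $V\le2V_+$. The term is then at most $\frac14\vartheta_1V_+G'(z/L)/L$, which is the main term of $\partial_z\chi^1$.

If $z<0$ then $\zeta-y\to0$ as $L\to\infty$, so $V\le2V_-(p,\zeta)$. The term is then at most $V_-(p,\zeta)/(500L)$. Since $\Lambda(z)^{1/L}\ge1/15$ and $\vartheta_1(\zeta)=1$, Lemma~\ref{bounded} gives $\partial_z\chi^2\ge V_-(p,\zeta)/(360L)$, which is larger.

The main term of $\partial_z\chi^1$ and the whole of $\partial_z\chi^2$ are non-negative everywhere. Hence
\[
\partial_z(\psi+d)\ \ge\ (1-\kappa)\,\partial_z\psi-p(1-p)\Big(CL^{-1/2}\partial_z\chi_0+\frac{C_L}{\omega}\,1_{B_L}\Big),
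\]
where $B_L$ is a compact set of $(y,z)$. As $\partial_z\chi_0$ has a positive minimum on $B_L$, the right-hand side is at least $\frac12\delta\,p(1-p)\partial_z\chi_0$ when $L$ and then $\omega$ are large.

{\it Monotonicity in $p$.} We have $|\partial_pV_\pm|\le\partial_p\psi_\pm$ and $|\partial_pH|\le\kappa\,\partial_p\psi$. By regularity there is a $Z$, independent of $L$, such that $\partial_p\psi_\pm\le2\,\partial_p\psi$ whenever $\pm z\ge Z$ and $y$ is in the support of $\vartheta_1$. At any $z$, at most one of the main terms of $\chi^1$ and $\chi^2$ is non-zero. Its $p$-derivative has modulus at most $\frac12\partial_p\psi$ if $|z|\ge Z$, and is $O(1/L)$ otherwise. Thus
\[
\partial_p(\psi+d)\ \ge\ (\tfrac12-\kappa)\,\partial_p\psi-C/L-C_L/\omega\ \ge\ \delta/4,
\]
and $\psi+d$ is a scheme.

{\it Properties (a) to (c).} The weights of $\chi^1$ and $\chi^2$ are non-negative. By Lemmas~\ref{identity} and~\ref{osc}, $E_Fd\le C_L\,p(1-p)S(F)/\omega$, and $E_Fd=0$ for GPDs.

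For fixed $L$, the Riemann--Lebesgue lemma shows that $\chi^3\to0$ weakly and $\|\chi^3\|\to\|H\|/\sqrt2$ as $\omega\to\infty$. As $L\to\infty$, dominated convergence gives $\|\chi^1\|+\|\chi^2\|\to0$ and $\|H\|\to\kappa\|\vartheta_2V\|$. Note that $\kappa/\sqrt2>10^{-4}$.

Finally, $d_\pm=\pm\frac14\vartheta_1V_\pm+O(p(1-p)/L)$, whilst $V_\pm\ge\delta^2p(1-p)$.

The weak topology is metrisable on bounded sets. Taking $L_j\to\infty$, and $\omega_j\to\infty$ sufficiently fast, therefore gives (a), (b) and (c). \qed

\end{document}
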